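# A Short Proof of the Geometric AIC Formula for Regular Models with Small Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The geometric AIC rests on a theorem of Kanatani: if a model of dimension $d$ with $n'$ degrees of freedom is fitted to $N$ slightly noisy data, the residual for future data exceeds the current residual by $2(dN+n')$ in expectation. We give a short proof. Fitting noise-free data returns their own parameters, and differentiating this fact exhibits the penalty as twice the trace of an identity matrix. No projection formula, $\chi^2$ distribution or Cramér–Rao bound is needed. We assume, as the original analysis does, a correct, smooth and nonsingular model whose true solution is nondegenerate and isolated. For fixed $N$ and Gaussian noise of level $\epsilon\to0$, we show that the error of the formula is $O(\epsilon^2)$.

**Keywords:** model selection, geometric AIC, expected residual, maximum likelihood estimation, degrees of freedom

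## 1. Introduction

### 1.1. Residual and Penalty

A vision system often has to choose between two geometric models, one of which is a special case of the other. The residual cannot settle such a question.

*Example 1.* Points in space may be described by a line or by a plane. The best plane never fits worse than the best line, even when the true points are collinear.

Kanatani (1998) proposed to judge a fit by its residual for an independent repetition of the measurement. His main theorem states that, up to terms of high order in the noise, this exceeds the current residual by $2(dN+n')$ in expectation. Here $N$ is the number of data, $d$ is the dimension of the model, and $n'$ is the number of its free parameters. The current residual plus this penalty is the *geometric AIC*, a counterpart of the criterion of Akaike (1974).

In this paper, we prove the theorem for smooth models under the regularity conditions of the original analysis, which are spelled out in Section 2.2. The idea is as follows. Noise-free data are described by $dN+n'$ coordinates. Let $\mathbf B$ be the derivative of the map from coordinates to data, and $\mathbf C$ the derivative of the fit, which maps data to coordinates. Noise-free data are fitted exactly, so $\mathbf{CB}=\mathbf I$. The leading term of the gap between the two residuals is

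$$2\,\mathrm{tr}(\mathbf{BC})=2\,\mathrm{tr}(\mathbf{CB})=2(dN+n').$$

### 1.2. Error Analysis vs. Counting

The original proof follows the errors of the points and of the parameters separately. It uses a Pythagorean relation for Mahalanobis projections, several $\chi^2$ laws, an explicit expansion of the projection in terms of the constraint equations, and the attainment of the Cramér–Rao bound. These are quoted from Kanatani (1996). Kanatani (2004) discusses the criterion further, with the noise level as the asymptotic variable.

The shortest earlier route known to us is implicit in Hartley and Zisserman (2004, Section 5.1). They stack all measurements into one vector and replace the manifold of noise-free measurements by its tangent plane. Orthogonal projection of isotropic Gaussian noise then gives the expected residual and the expected estimation error. The theorem follows formally from these two quantities if one whitens the noise, supplies the dimension and neglects the curvature. We borrow the stacking. We need no whitening or projection and evaluate neither quantity, and we bound the effect of the curvature.

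Our other ingredients also have precedents.

- Writing the gap as a covariance is the device of Mallows (1973) and Efron (2004).
- Hansen and Sokol (2014) study this covariance for least squares over an arbitrary closed set. They compute the divergence of the fit by implicit differentiation, under a local condition similar to our (A3).
- Chernov and Lesort (2004) differentiate the statement that exact data are fitted exactly, in order to bound the accuracy of curve fitting. They also use the vanishing of third moments, as we do.
- In the large-sample setting, Konishi and Kitagawa (1996, 2008) observe that Akaike's penalty applies to Fisher-consistent estimators of a correct model.

Our contribution is to combine these ideas into a complete proof of Kanatani's theorem. The only results we quote are the implicit function theorem and Taylor's theorem.

## 2. Geometric Models

### 2.1. Definition

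Let the *data space* $\mathcal A\subset\mathcal R^m$ and the *parameter space* $\mathcal U\subset\mathcal R^n$ be manifolds of dimensions $m'$ and $n'$. A *model* $\mathcal S$ assigns to each $\mathbf u\in\mathcal U$ the set $\mathcal S(\mathbf u)$ of points $\mathbf x\in\mathcal A$ that satisfy

$$F^{(l)}(\mathbf x,\mathbf u)=0,\qquad l=1,\dots,L. \tag{1}$$

The manifolds and functions are *smooth*, by which we mean of class $C^4$. The equations may be redundant. If $r$ of them are independent, in the sense of (A1) below, the model has *dimension* $d=m'-r$.

The true points $\bar{\mathbf a}_1,\dots,\bar{\mathbf a}_N$ lie on $\mathcal S(\bar{\mathbf u})$, and we observe

$$\mathbf a_\alpha=\bar{\mathbf a}_\alpha+\Delta\mathbf a_\alpha .$$

The $\Delta\mathbf a_\alpha$ are independent Gaussian vectors with mean $\mathbf 0$ and covariance $\epsilon^2V_0[\mathbf a_\alpha]$. Each $V_0[\mathbf a_\alpha]$ is a fixed, possibly singular, matrix whose range is the tangent space $T_{\bar{\mathbf a}_\alpha}(\mathcal A)$. The *Mahalanobis norm* is given by $\|\mathbf v\|_\alpha^2=(\mathbf v,V_0[\mathbf a_\alpha]^-\mathbf v)/\epsilon^2$, where $(\cdot)^-$ is the Moore–Penrose inverse.

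We stack the $N$ points into one vector of $\mathcal R^{mN}$ and drop the index $\alpha$. Thus $\mathbf a=\bar{\mathbf a}+\mathbf e$, where the noise $\mathbf e$ has covariance $\epsilon^2\mathbf V$, and $\mathbf V$ is block diagonal with blocks $V_0[\mathbf a_\alpha]$. Put

$$\langle\mathbf v,\mathbf w\rangle=(\mathbf v,\mathbf V^-\mathbf w),\qquad \|\mathbf v\|^2=\langle\mathbf v,\mathbf v\rangle=\epsilon^2\sum_{\alpha=1}^N\|\mathbf v_\alpha\|_\alpha^2 .$$

The noise lies in the range $\mathcal T$ of $\mathbf V$, which is the tangent space to $\mathcal A^N$ at $\bar{\mathbf a}$. On $\mathcal T$, the seminorm $\|\cdot\|$ is a norm and $\mathbf V\mathbf V^-$ is the identity.

*Remark 1.* If $\mathcal A$ is curved, a displacement orthogonal to $\mathcal T$ may be added to put the data exactly on $\mathcal A$. This changes none of the residuals below, because $\mathbf V^-$ annihilates it.

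From now on $\mathbf x$ also denotes a stacked vector. A pair $(\mathbf x,\mathbf u)$ is a *solution* if $\mathbf x_\alpha\in\mathcal S(\mathbf u)$ for every $\alpha$. The *maximum likelihood estimator* $(\hat{\mathbf a},\hat{\mathbf u})$ minimizes $\|\mathbf a-\mathbf x\|$ over a fixed *search region*. This may be the set of all solutions, or any subset containing all solutions near $(\bar{\mathbf a},\bar{\mathbf u})$. As usual, we suppose that a minimizer exists and is chosen measurably.

### 2.2. Expected Residual

Let $\mathbf a^*=\bar{\mathbf a}+\mathbf e^*$ be an independent copy of $\mathbf a$. The *residual* and the *expected residual* are

$$J=\sum_{\alpha=1}^N\|\mathbf a_\alpha-\hat{\mathbf a}_\alpha\|_\alpha^2,\qquad I(\mathcal S)=E\Big[\sum_{\alpha=1}^N\|\mathbf a^*_\alpha-\hat{\mathbf a}_\alpha\|_\alpha^2\Big],$$

where $E$ averages over both $\mathbf a$ and $\mathbf a^*$. We assume the following.

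**(A1) Nonsingularity.** Near each $(\bar{\mathbf a}_\alpha,\bar{\mathbf u})$ in $\mathcal A\times\mathcal U$, some $r$ of the equations (1) imply the others, and the differentials of these $r$ equations along $\mathcal A$ are linearly independent.

**(A2) Nondegeneracy.** If $\mathbf w\in T_{\bar{\mathbf u}}(\mathcal U)$ is orthogonal to $\nabla_{\mathbf u}F^{(l)}(\bar{\mathbf a}_\alpha,\bar{\mathbf u})$ for all $\alpha$ and $l$, then $\mathbf w=\mathbf 0$.

**(A3) Isolation.** For every neighborhood of $(\bar{\mathbf a},\bar{\mathbf u})$ there is a $\delta>0$ with this property: if $(\mathbf x,\mathbf u)$ is in the search region and $\|\mathbf x-\bar{\mathbf a}\|<\delta$, then the neighborhood contains a solution $(\mathbf x,\mathbf u')$ with the same points $\mathbf x$.

**THEOREM 1.** *Assume (A1)–(A3), and fix $N$, the true solution and $\mathbf V$. Then, as $\epsilon\to0$,*

$$I(\mathcal S)=E[J]+2(dN+n')+O(\epsilon^2). \tag{2}$$

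This is Theorem 1 of Kanatani (1998), with a bound on the terms that are dropped there by convention.

*Remark 2.* Each assumption is used in the original proof.

- (A1) is the nonsingularity condition of its Section 4.2.
- (A2) follows from its condition that the moment matrix have rank $n'$. That matrix is a weighted sum of outer products of the gradients in (A2), projected onto $T_{\bar{\mathbf u}}(\mathcal U)$. It therefore annihilates the normal space of $\mathcal U$ and every $\mathbf w$ that violates (A2).
- (A3) keeps the fit near the truth, which is presupposed when the constraint is linearized in $\hat{\mathbf u}-\bar{\mathbf u}$. It permits different parameters, such as $\pm\mathbf u$, to describe the same manifold. For a local search it holds automatically (Remark 3).

Section 3 gives two lemmas, and Section 4 proves the theorem.

## 3. Local Geometry of Fitting

We use the implicit function theorem in its two standard forms. Common zeros of $q$ functions of class $C^k$ with independent differentials form a $C^k$ submanifold of codimension $q$. If a $C^k$ equation $G(\mathbf e,\mathbf t)=\mathbf 0$ holds at the origin and $\partial G/\partial\mathbf t$ is invertible there, its solutions near the origin are exactly the graph of a $C^k$ map $\mathbf e\mapsto\mathbf t$.

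### 3.1. Coordinates of a Solution

**LEMMA 1.** *The solutions near $(\bar{\mathbf a},\bar{\mathbf u})$ form a smooth manifold of dimension $p=dN+n'$. Parameterize it as $(\mathbf x(\mathbf t),\mathbf u(\mathbf t))$, $\mathbf t\in\mathcal R^p$, with the true solution at $\mathbf t=\mathbf 0$, and let $\mathbf B$ be the derivative of $\mathbf x(\mathbf t)$ at $\mathbf 0$. Then $\mathbf V\mathbf V^-\mathbf B=\mathbf B$, and $\mathbf B^\top\mathbf V^-\mathbf B$ is positive definite.*

*Proof:* By (A1), the nearby solutions are cut out of $\mathcal A^N\times\mathcal U$ by $rN$ equations. These have independent differentials, since their derivative with respect to $\mathbf x$ is block diagonal with blocks of rank $r$. The dimension is therefore $m'N+n'-rN=p$.

The columns of $\mathbf B$ lie in $\mathcal T$, so $\mathbf V\mathbf V^-\mathbf B=\mathbf B$, and $\|\mathbf B\mathbf s\|=0$ implies $\mathbf B\mathbf s=\mathbf 0$. In that case, differentiate eqs. (1) in the direction $\mathbf s$. The derivative $\mathbf w$ of $\mathbf u(\mathbf t)$ in that direction is orthogonal to all the gradients in (A2), so $\mathbf w=\mathbf 0$. Both components of the parameterization thus have zero derivative along $\mathbf s$, whence $\mathbf s=\mathbf 0$. □

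*Remark 3.* Lemma 1 does not use (A3). It shows that $\|\mathbf x(\mathbf t)-\bar{\mathbf a}\|\ge c|\mathbf t|$ near $\mathbf t=\mathbf 0$ for some $c>0$. Hence (A3) holds whenever the search region is a sufficiently small neighborhood of the true solution.

### 3.2. Fitting as a Left Inverse

**LEMMA 2.** *For every $\mathbf e\in\mathcal T$,*

$$\|\hat{\mathbf a}-\bar{\mathbf a}\|\le2\|\mathbf e\|. \tag{3}$$

*There is a $C^3$ map $\tau$, defined near $\mathbf 0\in\mathcal R^{mN}$ with $\tau(\mathbf 0)=\mathbf 0$, such that $\hat{\mathbf a}=\mathbf x(\tau(\mathbf e))$ for all small $\mathbf e\in\mathcal T$. Its derivative $\mathbf C$ at $\mathbf 0$ satisfies $\mathbf{CB}=\mathbf I_p$.*

*Proof:* The true solution takes part in the minimization, so $\|\mathbf a-\hat{\mathbf a}\|\le\|\mathbf e\|$. The triangle inequality gives (3).

By (3) and (A3), for small $\mathbf e$ we have $\hat{\mathbf a}=\mathbf x(\hat{\mathbf t})$, where $\hat{\mathbf t}\to\mathbf 0$ as $\mathbf e\to\mathbf 0$. Being an interior minimizer of $\|\bar{\mathbf a}+\mathbf e-\mathbf x(\mathbf t)\|^2$, the point $\hat{\mathbf t}$ satisfies

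$$\Big(\frac{\partial\mathbf x}{\partial\mathbf t}\Big)^{\!\top}\mathbf V^-\big(\bar{\mathbf a}+\mathbf e-\mathbf x(\mathbf t)\big)=\mathbf 0. \tag{4}$$

This equation holds at $(\mathbf e,\mathbf t)=(\mathbf 0,\mathbf 0)$. Its derivative with respect to $\mathbf t$ there is $-\mathbf B^\top\mathbf V^-\mathbf B$, which is invertible. So its solutions near the origin form the graph of a $C^3$ map $\tau$, and $\hat{\mathbf t}=\tau(\mathbf e)$.

Eq. (4) also holds whenever $\mathbf e=\mathbf x(\mathbf t)-\bar{\mathbf a}$. Hence, for small $\mathbf t$,

$$\tau(\mathbf x(\mathbf t)-\bar{\mathbf a})=\mathbf t. \tag{5}$$

Differentiating at $\mathbf t=\mathbf 0$ gives $\mathbf{CB}=\mathbf I_p$. □

## 4. Evaluation of the Penalty

*Proof of Theorem 1:* Put $\mathbf h=\hat{\mathbf a}-\bar{\mathbf a}$. By (3), all expectations below are finite. The future noise $\mathbf e^*$ has mean $\mathbf 0$, is independent of $\mathbf h$, and is distributed like $\mathbf e$. Expanding the squares, we obtain the exact identity

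$$\epsilon^2\big(I(\mathcal S)-E[J]\big)=E\big[\|\mathbf e^*-\mathbf h\|^2-\|\mathbf e-\mathbf h\|^2\big]=2E[\langle\mathbf e,\mathbf h\rangle]. \tag{6}$$

By Lemma 2 and Taylor's theorem, there is a homogeneous quadratic map $\mathbf q$ such that

$$\|\mathbf h-\mathbf{BCe}-\mathbf q(\mathbf e)\|\le K\|\mathbf e\|^3 \tag{7}$$

for $\mathbf e$ in a ball about $\mathbf 0$ in $\mathcal T$. Outside this ball, each of $\|\mathbf h\|$, $\|\mathbf{BCe}\|$ and $\|\mathbf q(\mathbf e)\|$ is at most a constant times $\|\mathbf e\|^3$, the first by (3). So (7) holds on all of $\mathcal T$ once the constant $K$ is enlarged.

The cubic form $\langle\mathbf e,\mathbf q(\mathbf e)\rangle$ has mean zero, and $E[\|\mathbf e\|^4]=O(\epsilon^4)$. By the Schwarz inequality, $E[\langle\mathbf e,\mathbf h\rangle]$ therefore differs by $O(\epsilon^4)$ from

$$E[\langle\mathbf e,\mathbf{BCe}\rangle]=\epsilon^2\,\mathrm{tr}(\mathbf V^-\mathbf{BCV})=\epsilon^2\,\mathrm{tr}(\mathbf{CVV}^-\mathbf B)=\epsilon^2\,\mathrm{tr}(\mathbf{CB})=\epsilon^2p. \tag{8}$$

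Substituting into (6) gives (2). □

## 5. Consequences

### 5.1. Other Estimators

Section 4 uses neither the optimality of the fit nor the shape of the noise density, beyond the properties listed in the next statement. It therefore proves the following as well.

**COROLLARY 1.** *Assume (A1) and (A2). Eq. (2) holds for any estimator $\hat{\mathbf a}$, with $I(\mathcal S)$ and $J$ computed from that estimator, provided that*

1. *$\hat{\mathbf a}=\mathbf x(\tau(\mathbf e))$ for small $\mathbf e$, where $\tau$ is a $C^3$ map near $\mathbf 0\in\mathcal R^{mN}$ satisfying (5);*
2. *$\|\hat{\mathbf a}-\bar{\mathbf a}\|$ is at most a constant times $\|\mathbf e\|$ on $\mathcal T$.*

*The noise may be $\mathbf e=\epsilon\boldsymbol\xi$ for any fixed distribution of $\boldsymbol\xi$ with mean $\mathbf 0$, covariance $\mathbf V$, zero third moments and finite fourth moments.*

*Example 2.* Let $N$ scalar data of variance $\epsilon^2$ share one unknown true value, so that $d=0$ and $n'=1$. Fitting the sample mean gives $E[J]=N-1$ and $I(\mathcal S)=N+1$. Fitting the first datum alone gives $E[J]=2N-2$ and $I(\mathcal S)=2N$. The gap is 2 in both cases.

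### 5.2. Noise Level

In applications, $\epsilon$ is estimated from the residual. The formula needed for this, also due to Kanatani, follows from the same expansion.

**COROLLARY 2.** *Under the assumptions of Theorem 1, $E[J]=rN-n'+O(\epsilon^2)$.*

*Proof:* Differentiating (4) along $\mathbf t=\tau(\mathbf e)$ at $\mathbf e=\mathbf 0$ gives $\mathbf B^\top\mathbf V^-(\mathbf I-\mathbf{BC})=\mathbf O$. Hence $\|\mathbf{BCe}\|^2=\langle\mathbf e,\mathbf{BCe}\rangle$. By (3) and (7), $\|\mathbf e-\mathbf h\|^2$ equals $\|\mathbf e\|^2-\langle\mathbf e,\mathbf{BCe}\rangle$ plus a cubic form plus $O(\|\mathbf e\|^4)$, on all of $\mathcal T$. Since $E[\|\mathbf e\|^2]=\epsilon^2m'N$, eq. (8) gives $E[J]=m'N-p+O(\epsilon^2)$. □

## 6. Limits of the Formula

The following examples show that the remainder cannot be improved in general, and that neither (A2) nor (A3) can be omitted. In each, $N=1$, $\mathbf V=\mathbf I$, and the formula predicts a gap of 2. We compute the actual gap from (6).

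*Example 3 (curvature).* Let $\mathcal S$ be the unit circle in the plane, with $\bar{\mathbf a}=(1,0)^\top$. The fit is $\mathbf a/|\mathbf a|$, and

$$\langle\mathbf e,\mathbf h\rangle=e_2^2-\tfrac32e_1e_2^2+2e_1^2e_2^2-\tfrac12e_2^4+O(|\mathbf e|^5).$$

The gap is $2+\epsilon^2+O(\epsilon^3)$. Thus the theorem cannot be read as an exact equality for curved models.

*Example 4 (degeneracy).* On the real line, take the model $x-u^2=0$ with $\bar u=0$. Only (A2) fails. The fit is $\max(a,0)$, and the gap is 1 for every $\epsilon$.

*Example 5 (a second fit).* Let a two-valued parameter select one of the coordinate axes of the plane, and put the true point at the origin. Only (A3) fails. The gap is $2E[\max(e_1^2,e_2^2)]/\epsilon^2=2+4/\pi$ for every $\epsilon$. This computation is Example 1 of Hansen and Sokol (2014).

## 7. Concluding Remarks

### 7.1. Summary

For a smooth model satisfying (A1)–(A3), we have proved Kanatani's formula with an error of $O(\epsilon^2)$. The number $dN+n'$ counts the coordinates of a solution. It appears in the penalty because the fit recovers those coordinates from noise-free data.

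### 7.2. Remaining Issues

Like the original theorem, ours concerns a correct model and a fixed number of data. The constant in the remainder depends on the true solution and is not claimed to be uniform near a degeneracy. At a degeneracy the assumptions may fail. For instance, the epipolar model violates (A2) when the camera purely rotates. Eq. (6) remains exact there, but its right-hand side needs a separate evaluation.
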